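\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lJ}{\hat\lambda^{\mathrm J}}
\renewcommand{\P}{\mathrm{P}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The minimax error for a Poisson mean under nonnegative additive outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_1,\dots,Y_n$ be independent copies of $N_\lambda+B$, where $N_\lambda$ is Poisson with mean $\lambda\le\Lambda$ and $B$ is an independent nonnegative integer outlier of unknown law, nonzero with probability at most $\eps$. We show that for $\Lambda\ge1$, $\eps\le1/2$ and $n$ large enough, the minimax error in probability for $\lambda$ is of order $\sqrt{\Lambda/n}+\eps+\eps\sqrt\Lambda/\log^{3/2}(e+n\eps^2)$. For fixed $\eps\in(0,1/2)$ and large $n$ and $\Lambda$, the jittered median of Coeurjolly and Rousseau-Tr\'epanier can thus be improved by a factor of order $\min(\sqrt\Lambda,\log^{3/2}n)$, and no more. For fixed $\eps\in(0,1)$ and $\Lambda\ge\max\{1,-\log(1-\eps)\}$, we obtain an exact asymptotic equivalent of the minimax error in terms of two extremal problems. This error tends to its infinite-sample value $-\frac12\log(1-\eps)$ if and only if $\Lambda^{-1/3}\log n\to\infty$.
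\end{abstract}

\section{Introduction and statement of the problem}

A few abnormally large counts are enough to spoil the sample mean as an estimator of a Poisson parameter $\lambda$. Robust replacements include the Tukey-type estimator of \cite{EF} and the jittered median of \cite{CRT}. The latter, denoted by $\lJ$, is obtained by adding independent uniform variables on $(0,1)$ to the counts, taking the sample median and subtracting $1/3$. It is justified by the main theorem of \cite{CRT}, which shows that the median of a jittered Poisson variable is $\lambda+1/3+O(1/\lambda)$ and identifies the remainder (see \cite{Ouimet} for negative binomial counts). An estimator built on the same jittered median has the smallest gross-error sensitivity among M-estimators \cite{MY}.

In \cite[Section 3.2]{CRT}, robustness is tested by adding a fixed positive integer to a random fraction of the counts, and $\lJ$ is seen to deteriorate as this fraction grows. We ask how much better any estimator can do when the added integers may vary from one observation to another.

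To state the question, let $\N=\{0,1,\dots\}$, let $P_\lambda$ be the law of a Poisson variable $N_\lambda$ with mean $\lambda$, and let $\Q_\eps$ be the set of laws $Q$ on $\N$ with $Q(0)\ge1-\eps$. We observe
\begin{equation}\label{model}
Y_1,\dots,Y_n\ \text{ i.i.d. with law } P_\lambda*Q,\qquad \lambda\in[0,\Lambda],\quad Q\in\Q_\eps .
\end{equation}
A level $\alpha\in(0,1/2)$ is fixed throughout. The \emph{error} of an estimator $\hat\lambda$ is the infimum of the $r$ such that $\P(|\hat\lambda-\lambda|>r)\le\alpha$ for all $(\lambda,Q)$ in \eqref{model}. The minimax error $R_n=R_n(\Lambda,\eps)$ is its infimum over all estimators.

Put $\ell=-\log(1-\eps)$. Since $P_\ell\in\Q_\eps$, the values $0$ and $\ell$ of $\lambda$ can produce the same data, so that
\begin{equation}\label{floor}
R_n\ge\ell/2\qquad\text{if }\Lambda\ge\ell .
\end{equation}
An infinite sample attains this bound, because $-\log\P(Y_1=0)\in[\lambda,\lambda+\ell]$. However, about $e^\Lambda$ observations may be needed to see a single zero. At the other end, the error of $\lJ$ is of order $\sqrt\Lambda$ for fixed $\eps\in(0,1/2)$ and large $n$ and $\Lambda$. We determine what happens in between. For $\eps\le1/2$, $\Lambda\ge1$ and $n$ large enough, $R_n$ is of order
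\begin{equation}\label{rate}
\psi_n=\sqrt{\frac\Lambda n}+\eps+\frac{\eps\sqrt\Lambda}{\log^{3/2}(e+n\eps^2)} .
\end{equation}
Our main contribution is an exact equivalent of $R_n$ for fixed $\eps$. It shows that the transition to \eqref{floor} takes place when $\log n$ is of order $\Lambda^{1/3}$, long before zeros appear.

The closest earlier work is \cite{CDRV}, on Gaussian observations with nonnegative mean shifts. Its authors find the minimax rate up to constant factors, and the exponent $3/2$ is theirs. Our lower bound for the last term of \eqref{rate} adapts their moment-matching argument. Two-sided Gaussian shifts are treated in \cite{KG} and general location families in \cite{DIKL}. These papers do not cover \eqref{model}, which is not a location model, and to our knowledge the exact constant was not known in the one-sided Gaussian case either. We deduce it, for i.i.d.\ shifts and a bounded parameter, by jittering. Two other ideas are borrowed. Optimizing a functional over a confidence band goes back at least to \cite{Donoho}. Bounding an analytic function from its size on a short arc is the method of \cite{BE}, used for population recovery in \cite{PSW}, where a cube root also appears.

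Section~\ref{sec:main} states and proves the results. Section~\ref{sec:ill} draws consequences for the jittered median and for Gaussian data, and discusses computation. The technical lemmas are proved in the Appendix.

\section{Main results}\label{sec:main}

Measures are finite, real and signed, $\|\cdot\|$ is the total variation norm and $\delta_x$ is a Dirac mass. We use $P_t(b)=e^{-t}t^b/b!$ for negative $t$ as well. The letter $C$ denotes a constant which may change from line to line. For a measure $\nu$ on $[0,\infty)$, respectively on $\N$, let
\[
\cL\nu(s)=\int e^{-sb}\,\dd\nu(b)\quad(\Re s\ge0),\qquad
\cG\nu(s)=\sum_b\nu(b)(1-s)^b\quad(|1-s|\le1).
\]

We first describe the estimators. Let $\widehat F$ be the empirical cumulative distribution function (cdf), and let $q(u)=\sqrt u\,(2-\log u)$, $q(0)=0$, which is increasing and concave on $[0,1]$. A law on $\N$ with cdf $F$ \emph{fits} the sample if
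\[
|\widehat F(y)-F(y)|\le q(F(y))/\sqrt{\alpha n}\qquad\text{for all }y\in\N .
\]
The first estimator is the largest Poisson component compatible with the data,
\[
\bar\lambda=\sup\{t\ge0:\ P_t*Q\text{ fits for some law $Q$ on }\N\}.
\]
It uses neither $\eps$ nor $\Lambda$. The second, $\tilde\lambda$, is the average of the infimum and the supremum of $\{t\in[0,\Lambda]: P_t*Q\text{ fits for some }Q\in\Q_\eps\}$, and is $0$ if this set is empty.

\begin{theorem}\label{thm:rate}
There are $C$ and $n_0$, depending only on $\alpha$, such that for all $n\ge n_0$, $\Lambda\ge1$ and $\eps\in[0,1/2]$,
\[
\psi_n/C\le R_n\le C\psi_n .
\]
Moreover $\P(0\le\bar\lambda-\lambda\le C\psi_n)\ge1-\alpha$ throughout \eqref{model}.
\end{theorem}

The exact asymptotics involve two extremal problems. Let $V$ be the pointwise supremum of the subharmonic functions $u$ on $\HH=\{\Re w>0\}$ which satisfy
\begin{equation}\label{obstacle}
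u(w)\le\min\{0,(|w|^2-1)/2\},
\end{equation}
and let $c_*=\liminf_{s\to+\infty}(-sV(s))$. Lemma~\ref{lem:c} shows that
\[
0.265<\frac5{6\pi}\le c_*\le\frac5{16}<0.313 .
\]
Next, for $\kappa>0$, let $I_\kappa$ be the set of measures $\nu$ on $[0,\infty)$ with $\cL\nu(s)=O(e^{-\kappa/s})$ as $s\downarrow0$. This is a classical convolution ideal, and its members have mass zero. For a measure on $\N$ one may replace $\cL$ by $\cG$ in the definition, since $1/(1-e^{-s})-1/s$ is bounded. Let
\[
\omega(\kappa,\eps)=\sup\{t\ge0:\ Q_0-P_t*Q_1\in I_\kappa\text{ for some }Q_0,Q_1\in\Q_\eps\}.
\]

\begin{theorem}\label{thm:exact}
Fix $\eps\in(0,1)$. Let $n\to\infty$, let $\Lambda=\Lambda_n\ge\max(1,\ell)$ and put $\kappa_n=c_*(\log n)^{3/2}/\sqrt{\Lambda_n}$.
\begin{itemize}
\item[(i)] If $\kappa_n\to0$, then $\displaystyle R_n\sim\frac{\artanh^2(\sqrt\eps)}{2c_*}\,\frac{\sqrt{\Lambda_n}}{\log^{3/2}n}$.
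\item[(ii)] If $\kappa_n\to\kappa\in(0,\infty)$, then $R_n\to\omega(\kappa,\eps)/2$, and $\ell<\omega(\kappa,\eps)<\infty$.
\item[(iii)] If $\kappa_n\to\infty$, then $R_n\to\ell/2$.
\end{itemize}
In all three cases the error of $\tilde\lambda$ is $(1+o(1))R_n$. In cases (i) and (iii) the error of $\bar\lambda$ is at most $(2+o(1))R_n$. Finally, if $\kappa=\pi^2/(4m)$ for an integer $m\ge1$, then
\begin{equation}\label{sine}
\omega(\kappa,\eps)\sim\eps/\sin^2\sqrt\kappa\qquad\text{as }\eps\to0 .
\end{equation}
\end{theorem}

By passing to subsequences, we see that $R_n\to\ell/2$ if and only if $\Lambda_n^{-1/3}\log n\to\infty$. Both theorems follow from the three propositions below.

Call a triple $(Q_0,Q_1,t)$, made of two laws on $\N$ and a number $t\ge0$, \emph{close} if for some $\lambda\in[0,\Lambda]$ the laws $P_\lambda*Q_0$ and $P_{\lambda+t}*Q_1$ fit a common sample of size $n$. Its \emph{difference} is $\nu=Q_0-P_t*Q_1$. Let $\bar D_n$ be the supremum of $t$ over close triples with $Q_0\in\Q_\eps$, and let $D_n$ be the supremum when also $Q_1\in\Q_\eps$. By Lemma~\ref{lem:band}(i), the true law fits with probability at least $1-\alpha/2$. When it does,
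\begin{equation}\label{cover}
0\le\bar\lambda-\lambda\le\bar D_n\qquad\text{and}\qquad|\tilde\lambda-\lambda|\le D_n/2 .
\end{equation}
In particular $2R_n\le D_n\le\bar D_n$.

\begin{proposition}\label{prop:up}
In the setting of Theorem~\ref{thm:rate}, $\bar D_n\le C\psi_n$. In the three cases of Theorem~\ref{thm:exact}: (i) $\limsup\kappa_n\bar D_n\le\artanh^2\sqrt\eps$; (ii) $\limsup D_n$ is finite and at most $\omega(\kappa,\eps)$; (iii) $\limsup\bar D_n\le\ell$.
\end{proposition}

\begin{proof}
\emph{The rate.} Let $K\ge4$ be a large constant and $h=\Lambda^{-1/2}$. Suppose first that $\eps\sqrt n=e^{2T^2}$ with $T\ge\sqrt K$, and take a close triple with $Q_0\in\Q_\eps$. On the segment $w=h+i\theta$, $|\theta|\le Th$, we have $\Re(1-e^{-w}-w)\le\theta^2/2$. There, Lemma~\ref{lem:band}(ii) with $\beta=3$ gives
\[
|\cL\nu(w)|\le C(1+T)e^{T^2/2}/\sqrt n\le C_1\eps e^{-T^2},
\]
where $C_1\ge1$ depends only on $\alpha$.

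Put $s=T^3h/K\ge2h$ and $a=1-\cL(P_t*Q_1)(s)$, and assume that $a\ge3\eps/2$. For $w\in\HH$ and $b\ge0$,
\[
|1-e^{-wb}|\le\min(2,|w|b)\le4|1+w/s|(1-e^{-sb}).
\]
Hence $\Psi(w)=\cL\nu(w)/\{6a(1+w/s)\}$ is bounded by $1$ on $\HH$ and by $C_1e^{-T^2}$ on the segment, while $\Psi(s)\ge(a-\eps)/(12a)\ge1/36$. In the half-plane $\Re w>h$, the harmonic measure of the segment seen from $s$ is $\frac2\pi\arctan\frac{Th}{s-h}\ge K/(2T^2)$. The two-constants theorem yields $1/36\le C_1e^{-K/2}$, which is false for large $K$. Therefore $1-\exp\{-t(1-e^{-s})\}\le a<3\eps/2\le3/4$, and
\[
t\le3\eps(1+1/s)=3\eps+3K\eps\sqrt\Lambda/T^3\le C\psi_n .
\]
If $\eps<e^{2K}/\sqrt n$, we apply this bound with $e^{2K}/\sqrt n$ in place of $\eps$, which is allowed for $n\ge4e^{4K}$. It gives $t\le C\sqrt{\Lambda/n}$.

\emph{Case (i).} Suppose that $\kappa_n\bar D_n>x>0$ along a subsequence. Moving part of the Poisson factor into $Q_1$, we get close triples with $t_n=x/\kappa_n$. Along a further subsequence, the images of $Q_{0,n}$ and $P_{t_n}*Q_{1,n}$ under $b\mapsto\kappa_nb$ converge vaguely on $[0,\infty)$ to positive measures $\mu_0$ and $\mu_1$ of mass at most $1$. We have $\mu_0\ge(1-\eps)\delta_0$, and $\mu_1$ is carried by $[x,\infty)$ because $\kappa_nN_{t_n}\to x$ in probability. By Lemma~\ref{lem:band}(iii), $\mu_0-\mu_1\in I_1$. Lemma~\ref{lem:cos}(i) then gives
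\[
0=\int\cos(2\sqrt{b-x})\,\dd(\mu_0-\mu_1)(b)\ge(1-\eps)\cosh(2\sqrt x)-\eps-1,
\]
that is, $\tanh^2\sqrt x\le\eps$.

\emph{Case (ii).} Take close triples with $Q_{0,n}\in\Q_\eps$ and $t_n\to t\in[0,\infty]$ along a subsequence. Lemma~\ref{lem:band}(iii) implies
\begin{equation}\label{crude}
1-\eps-\exp\{-t(1-e^{-\kappa s})\}\le2e^{-1/s},\qquad s>0,
\end{equation}
so $t<\infty$. Suppose also that $Q_{1,n}\in\Q_\eps$, and extract pointwise limits $Q_0,Q_1$. The same lemma gives $Q_0-P_t*Q_1\in I_\kappa$, so $Q_0$ and $Q_1$ have the same mass, which lies in $[1-\eps,1]$. After normalization they belong to $\Q_\eps$, whence $t\le\omega(\kappa,\eps)$.

\emph{Case (iii).} As $\bar D_n$ is nondecreasing in $\Lambda$, we may enlarge $\Lambda_n$ until $\kappa_n$ equals any given $\kappa$. Thus $t=\limsup\bar D_n$ satisfies \eqref{crude} for all $\kappa$. Taking $s=\kappa^{-1/2}$ and $\kappa\to\infty$ gives $t\le\ell$.
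\end{proof}

The lower bounds use two elementary facts. The first is Le Cam's argument. Let $\chi^2(P,P')=\sum_y(P(y)-P'(y))^2/P'(y)$. There is $c_\alpha>0$ such that, for $Q_0,Q_1\in\Q_\eps$ and $0\le t\le\Lambda$,
\begin{equation}\label{lecam}
\chi^2(P_{\Lambda-t}*Q_0,P_\Lambda*Q_1)\le c_\alpha/n\quad\Longrightarrow\quad 2R_n\ge t .
\end{equation}
Indeed, the probabilities of any event under the two sampling laws then differ by at most $\frac12(e^{c_\alpha}-1)^{1/2}<1-2\alpha$.

For the second, let $W$ be a measure on $\N$ with mass $1$ and $\|W-\delta_0\|\le2\eps/(1-\eps)$. We can write $(1-\eps)(W-\delta_0)=\eps(S_1-S_0)$ with laws $S_0,S_1$ on $\N$. For $t\ge0$, the laws $Q_0=(1-\eps)\delta_0+\eps P_t*S_0$ and $Q_1=(1-\eps)\delta_0+\eps S_1$ belong to $\Q_\eps$ and satisfy
\begin{equation}\label{pair}
Q_0-P_t*Q_1=(1-\eps)(\delta_0-P_t*W).
\end{equation}

\begin{proposition}\label{prop:low}
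In the setting of Theorem~\ref{thm:rate}, $R_n\ge\psi_n/C$. In the first two cases of Theorem~\ref{thm:exact}: (i) $\liminf2\kappa_nR_n\ge\artanh^2\sqrt\eps$; (ii) $\liminf2R_n\ge\omega(\kappa,\eps)$.
\end{proposition}

\begin{proof}
\emph{The rate.} The first term of \eqref{rate} comes from \eqref{lecam} and $\chi^2(P_{\Lambda-t},P_\Lambda)=e^{t^2/\Lambda}-1$, and the second from \eqref{floor}. For the third, take a small constant $\eta\le1/e$ and put
\[
d=\lceil\log(e+n\eps^2)\rceil,\qquad M=\lfloor\eta\sqrt{\Lambda d}\rfloor,\qquad t=\eps M/(4d^2).
\]
If $M<2d^2$, the third term is at most $C\eps$. Otherwise it is at most $Ct$, and it suffices to show that $2R_n\ge t$.

Let $f$ be a polynomial of degree at most $d$ with $|f|\le1$ on $\{0,\dots,M\}$. Markov's inequality on $[0,M]$ reads $\|f'\|_\infty\le(2d^2/M)\|f\|_\infty$. It gives $\|f\|_\infty\le1+\|f\|_\infty/2$, and then $|\Delta^kf(0)|\le2(2d^2/M)^k$ for the forward differences. Therefore
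\[
\Big|\int f\,\dd P_{-t}-f(0)\Big|=\Big|\sum_{k=1}^d\frac{(-t)^k}{k!}\Delta^kf(0)\Big|\le2(e^{\eps/2}-1)\le2\eps .
\]
By the Hahn--Banach theorem, some measure $W$ on $\{0,\dots,M\}$ with $\|W-\delta_0\|\le2\eps$ has the same moments of orders $0,\dots,d$ as $P_{-t}$. The factorial moments $m_k$ of $P_{-t}-W$ vanish for $k\le d$ and satisfy $|m_k|\le3\eps M^k$ for $k>d$. For the pair \eqref{pair}, Lemma~\ref{lem:chi}(i) bounds the divergence in \eqref{lecam} by
\[
\sum_{k>d}\frac{m_k^2}{k!\Lambda^k}\le9\eps^2\sum_{k>d}(e\eta^2)^k\le18e\eta^2\eps^2e^{-d}\le\frac{18e\eta^2}n .
\]
This is at most $c_\alpha/n$ for small $\eta$.

\emph{Case (i).} Take $x>0$ with $\tanh^2\sqrt x<\eps$, and then $\kappa'>1$ and $\eps'$ with $\tanh^2\sqrt{\kappa'x}<\eps'<\eps$. Lemma~\ref{lem:cos}(ii) provides a measure $W$ on $[0,\infty)$ of mass $1$ such that
\[
\nu:=\delta_0-\delta_x*W\in I_{\kappa'},\qquad\|W-\delta_0\|=2\sinh^2\sqrt{\kappa'x}<2\eps'/(1-\eps').
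\]
Let $g_n$ be given by \eqref{gn} with $c=\kappa'c_*$. Lemma~\ref{lem:approx} with $a_n=c_*\log n$ gives $\mu$ and measures $\nu_n$ of mass zero with $\cL\nu_n(s)=g_n(\kappa_ns)\cL\mu(s)$ and $\|\nu_n-\nu\|\le\eta$ for large $n$.

For small $\eta$, the measure $\delta_0+\nu_n-\nu$ has a convolution inverse $J_n$ of mass $1$, with $\|J_n-\delta_0\|\le\eta/(1-\eta)$, and
\[
\nu_n*J_n=\delta_0-\delta_x*W*J_n,\qquad\|W*J_n-\delta_0\|\le2\eps'/(1-\eps').
\]
We return to $\N$ by Poisson mixing, $A_n\sigma=\int P_{b/\kappa_n}\dd\sigma(b)$. This map preserves masses and convolutions, does not increase norms, and satisfies $\cG A_n\sigma(s)=\cL\sigma(s/\kappa_n)$. Apply \eqref{pair} with $\eps'$, $A_n(W*J_n)$ and $t_n=x/\kappa_n=o(\sqrt\Lambda)$. We obtain $Q_{0,n},Q_{1,n}\in\Q_{\eps'}$ with
\[
\cG(Q_{0,n}-P_{t_n}*Q_{1,n})=(1-\eps')\,g_n\,\cG A_n(\mu*J_n).
\]
By Lemma~\ref{lem:chi}(ii), $2R_n\ge x/\kappa_n$ for large $n$.

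\emph{Case (ii).} Let $Q_0,Q_1\in\Q_\eps$ satisfy $Q_0-P_t*Q_1\in I_\kappa$. For $p\in(0,1)$, let $Q_i^p$ be the binomial thinning of $Q_i$, defined by $\cG Q_i^p(s)=\cG Q_i(ps)$. Thinning strictly increases the mass at $0$ of any law other than $\delta_0$, so $Q_i^p(0)>1-\eps$. Also $\nu:=Q_0^p-P_{pt}*Q_1^p\in I_{\kappa/p}$.

Take $c=c_*/p$ in \eqref{gn}. Lemma~\ref{lem:approx} with $a_n=1/\theta_n$ gives $\nu_n$ of mass zero with $\cG\nu_n=g_n\cG\mu$ and $\|\nu_n-\nu\|\le\eta$ for large $n$. The measure $\sigma_n=P_{-pt}*(\nu_n-\nu)$ has mass zero and norm at most $e^{2t}\eta$. For small $\eta$, the laws
\[
Q_{0,n}=\frac{Q_0^p+P_{pt}*\sigma_n^+}{1+\|\sigma_n\|/2},\qquad Q_{1,n}=\frac{Q_1^p+\sigma_n^-}{1+\|\sigma_n\|/2}
\]
lie in $\Q_{\eps'}$ for a fixed $\eps'<\eps$, and $Q_{0,n}-P_{pt}*Q_{1,n}=\nu_n/(1+\|\sigma_n\|/2)$. Lemma~\ref{lem:chi}(ii) gives $\liminf2R_n\ge pt$, and we let $p\to1$.
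\end{proof}

\begin{proposition}
We have $\omega(\kappa,\eps)>\ell$ for all $\kappa>0$ and $\eps\in(0,1)$, and \eqref{sine} holds for $\kappa=\pi^2/(4m)$.
\end{proposition}

\begin{proof}
The function $s^2e^{-\kappa/s}$ has a bounded derivative on $|1-s|<1$. Its Taylor coefficients at $s=1$ are therefore summable, so it equals $\cG\nu$ for some $\nu\in I_\kappa$, with $\nu(0)=e^{-\kappa}$. For $a>0$ put $\sigma=e^t(P_t+a\nu)^-$. Since $P_t*\sigma\ge e^{-t}\sigma$,
\[
Q_0=\frac{P_t+a\nu+P_t*\sigma}{1+\|\sigma\|}\qquad\text{and}\qquad Q_1=\frac{\delta_0+\sigma}{1+\|\sigma\|}
\]
are laws, and $Q_0-P_t*Q_1\in I_\kappa$. When $t=\ell$, dominated convergence gives $\|\sigma\|=o(a)$ as $a\to0$, because $P_\ell$ charges every point of $\N$. So $Q_0(0)$ and $Q_1(0)$ exceed $1-\eps$ for small $a$. By continuity this remains true for some $t>\ell$.

Now let $\kappa=\pi^2/(4m)$. The measure $W_1$ of Lemma~\ref{lem:cos}(ii) is carried by the integers $mj^2$. With exponentials taken for convolution, put $W=\exp\{t(\delta_0-W_1)\}$. Then $W$ has mass $1$,
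\[
\delta_0-P_t*W=\delta_0-\exp\{t(\delta_1-W_1)\}\in I_\kappa,\qquad\|W-\delta_0\|\le e^{2t\sin^2\sqrt\kappa}-1 .
\]
Hence \eqref{pair} gives $\omega(\kappa,\eps)\ge\artanh(\eps)/\sin^2\sqrt\kappa$.

Conversely, Propositions~\ref{prop:up} and \ref{prop:low} with $\kappa_n=\kappa$ give $\omega(\kappa,\eps)\le C\lim\psi_n=O(\eps)$. For any triple in the definition of $\omega$ we thus have, in norm,
\[
Q_0-P_t*Q_1=t(\delta_0-\delta_1)+(Q_0-Q_1)+O(\eps^2),\qquad\|Q_0-Q_1\|\le2\eps .
\]
Integrating $\cos(2\sqrt{\kappa b})$ and using Lemma~\ref{lem:cos}(i), we get $2t\sin^2\sqrt\kappa\le2\eps+O(\eps^2)$.
\end{proof}

\section{Illustrations}\label{sec:ill}

\subsection{Performance of $\lJ$ with additive outliers}

Fix $\eps\in(0,1/2)$, let $U$ be uniform on $(0,1)$ and independent of the counts, and let $F_\lambda$ be the cdf of $N_\lambda+U$. In \eqref{model}, the cdf of $Y_1+U$ lies between $(1-\eps)F_\lambda$ and $F_\lambda$. By Chebyshev's inequality, the error of $\lJ$ is $O(\sqrt\Lambda)$ for large $n$ and $\Lambda\ge1$. If $\lambda=\Lambda$ and $Q=(1-\eps)\delta_0+\eps\delta_{\lceil\Lambda\rceil}$, the central limit theorem shows that $(\lJ-\Lambda)/\sqrt\Lambda$ tends in probability, as $n,\Lambda\to\infty$, to the standard normal quantile of order $1/(2-2\eps)$, which is positive. By Theorem~\ref{thm:rate}, the ratio of the error of $\lJ$ to $R_n$ is then of exact order $\min(\sqrt\Lambda,\log^{3/2}n)$. This gain relies on the outliers being additive and nonnegative.

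Table~\ref{tab} uses the values of $\lambda$ and $\eps$ chosen in \cite{CRT}. Its entries are limits as $n\to\infty$ and do not describe small samples.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\hline
$\eps$ & 0.01 & 0.05 & 0.10 & 0.20\\
\hline
Largest bias of $\lJ$ at $\lambda=5$ & 0.035 & 0.156 & 0.322 & 0.728\\
Minimax error $\ell/2$ & 0.005 & 0.026 & 0.053 & 0.112\\
\hline
\end{tabular}
\caption{\label{tab}Limiting errors. The first row is $F_5^{-1}\{1/(2-2\eps)\}-16/3$.}
\end{table}

\subsection{Gaussian observations}

Jittering carries Theorem~\ref{thm:exact}(i) over to the version of the model of \cite{CDRV} with i.i.d.\ shifts.

\begin{corollary}
Fix $\eps\in(0,1)$ and a compact interval of positive length. Observe $n$ independent copies of $X=\theta+\Gamma+G$, where $\theta$ lies in this interval, $G$ is standard normal, and $\Gamma\ge0$ is independent of $G$, with unknown law and $\P(\Gamma\ne0)\le\eps$. As $n\to\infty$, the minimax error for $\theta$ is equivalent to $\artanh^2(\sqrt\eps)/(2c_*\log^{3/2}n)$.
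\end{corollary}

\begin{proof}
We may take the interval to be $[-K,0]$. Put $\lambda=\Lambda+\theta\sqrt\Lambda$. By the local limit theorem and Scheff\'e's lemma, we can choose $\Lambda=\Lambda_n\ge n$ so large that the law of $(N_\lambda+U-\Lambda)/\sqrt\Lambda$ is within $n^{-2}$ of $N(\theta,1)$ in total variation, for all $\theta\in[-K,0]$. Up to a total variation of $1/n$, jittering and rescaling turn a sample from \eqref{model} into a Gaussian one. The two hypotheses built in Proposition~\ref{prop:low}(i) therefore give the lower bound.

With the same accuracy, $X\mapsto\max(0,\lfloor\Lambda+\sqrt\Lambda X\rfloor)$ turns a Gaussian sample into copies of $N_\lambda+\lfloor U+\sqrt\Lambda\,\Gamma\rfloor$, which follow \eqref{model}. The upper bound then comes from \eqref{cover}, since $\alpha/2+1/n\le\alpha$ for large $n$.
\end{proof}

\subsection{Computation}

The estimator $\bar\lambda$ needs only the histogram of the counts. For given $t$, concavity of $q$ shows that fitting confines each $F(y)$ to an interval, and only $y\le\max_iY_i$ matters. The existence of a suitable $Q$ is thus a linear feasibility problem in $1+\max_iY_i$ unknowns. The feasible values of $t$ form an interval containing $0$, so $\bar\lambda$ can be found by bisection.

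\begin{thebibliography}{99}
\bibitem{BM} Z.~W. Birnbaum and A.~W. Marshall. Some multivariate Chebyshev inequalities with extensions to continuous parameter processes. \emph{Ann. Math. Statist.} 32, 1961.
\bibitem{BE} P. Borwein and T. Erd\'elyi. Littlewood-type problems on subarcs of the unit circle. \emph{Indiana Univ. Math. J.} 46, 1997.
\bibitem{CDRV} A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 2021. arXiv:1809.08330.
\bibitem{CRT} J.-F. Coeurjolly and J. Rousseau-Tr\'epanier. The median of a jittered Poisson distribution. \emph{Metrika} 83, 2020. arXiv:1901.05367.
\bibitem{DIKL} I. Diakonikolas, G. Iakovidis, D.~M. Kane and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
\bibitem{Donoho} D.~L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1988.
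\bibitem{EF} H. Elsaied and R. Fried. Tukey's M-estimator of the Poisson parameter with a special focus on small means. \emph{Stat. Methods Appl.} 25, 2016.
\bibitem{KG} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\bibitem{MY} R.~A. Maronna and V.~J. Yohai. Optimal robust estimators for families of distributions on the integers. arXiv:1911.03982.
\bibitem{Ouimet} F. Ouimet. A refined continuity correction for the negative binomial distribution and asymptotics of the median. arXiv:2103.08846.
\bibitem{PSW} Y. Polyanskiy, A.~T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.
\end{thebibliography}

\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:c}
(i) We have $5/(6\pi)\le c_*\le5/16$.\\
(ii) For each $c>c_*$ there are $L,\xi>0$ and a rational function $g$ with real coefficients such that $g(w)=1-Lc/w+O(w^{-2})$ at infinity and
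\[
|g(w)|^{2/L}\le\min\{1,e^{|w|^2-1-\xi}\},\qquad w\in\overline\HH .
\]
\end{lemma}

\begin{proof}
(i) The map $w\mapsto w-1/(4w)$ sends $\HH\cap\{|w|>1/2\}$ conformally onto $\HH$, and sends the half-circle onto $[-i,i]$. In the new variable, any subharmonic $u$ satisfying \eqref{obstacle} is at most the Poisson integral of the right-hand side of \eqref{obstacle}. Letting the real argument tend to infinity, we get
\[
\pi c_*\ge2\cdot\frac38+\int_{1/2}^1(1-\theta^2)\Big(1-\frac1{4\theta^2}\Big)\dd\theta=\frac56 .
\]

For the upper bound, write $\sqrt{1+w^2}-w=re^{i\phi}$, where $r<1$ and $\cos\phi>0$. Then $1-|w|^2=\cos^2\phi-(1/r-r)^2/4$. The harmonic function $u=-\frac58r\cos\phi$ satisfies \eqref{obstacle}, because
\[
\cos\phi\,(\cos\phi-5r/4)\le\max(0,1-5r/4)\le(1/r-r)^2/4 .
\]
The last inequality amounts to $r^4+5r^3-6r^2+1\ge0$. The minimum of this polynomial on $[0,1]$ is attained at $(\sqrt{417}-15)/8$ and exceeds $0.01$. Finally $-su(s)\to5/16$.

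(ii) The upper semicontinuous regularization of $V$ is subharmonic and satisfies \eqref{obstacle}, so it equals $V$. The Riesz--Herglotz representation of the nonnegative superharmonic function $-V$ reads
\[
-V(w)=b\Re w+\int_{\overline\HH}K_a(w)\,\dd m(a),\qquad K_a(w)=\frac1{2\Re a}\log\Big|\frac{w+\bar a}{w-a}\Big|,
\]
with $b\ge0$ and $m\ge0$. Here $K_a(w)=\Re\frac1{w-a}$ when $\Re a=0$, which makes $K$ continuous from $\overline\HH\times\HH$ to $(0,\infty]$. As $c_*$ is finite and $sK_a(s)\to1$, we have $b=0$ and, by Fatou's lemma, $\|m\|\le c_*$. Since $V(\bar w)=V(w)$, we may take $m$ invariant under conjugation.

Choose finitely supported, conjugation-invariant positive measures $m_j$ on $\HH$, converging weakly to $m$, with all $m_j(a)/(2\Re a)$ rational. Fix $\eta\in(0,1/5)$. If $w_j\to w$ in the closed unit half-disc, lower semicontinuity gives
\[
\liminf_j\int K_a(w_j+\eta)\,\dd m_j(a)\ge-V(w+\eta)\ge(1-3\eta-|w|^2)/2 .
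\]
By compactness, some $j$ satisfies $\|m_j\|\le c_*+\eta$ and $\int K_a(w+\eta)\dd m_j(a)\ge(1-4\eta-|w|^2)/2$ on the half-disc. The latter inequality then holds on all of $\overline\HH$.

Let $L_0$ be a common denominator of the rationals above, and put $\rho=\sqrt{1-5\eta}$, $L=\rho^2L_0$ and
\[
g_0(w)=\prod_a\Big(\frac{\eta+\rho w-a}{\eta+\rho w+\bar a}\Big)^{L_0m_j(a)/(2\Re a)} .
\]
Then $g_0$ satisfies the required bound with $\xi=\eta/\rho^2$, and $g_0(w)=1-Lc'/w+O(w^{-2})$ with $c'=\|m_j\|/\rho^3$. For small $\eta$ we have $c'<c$, and we take $g(w)=g_0(w)\,w/\{w+L(c-c')\}$.
\end{proof}

Given $c>c_*$ and this function $g$, we set
\begin{equation}\label{gn}
\theta_n=\sqrt{\frac{\log n}\Lambda}=\frac{\kappa_n}{c_*\log n},\qquad k_n=\Big\lceil\frac{\log n}L\Big\rceil+1,\qquad g_n(s)=g(s/\theta_n)^{k_n}.
\end{equation}

\begin{lemma}\label{lem:band}
(i) The law of an i.i.d.\ sample on $\N$ fits it with probability at least $1-\alpha/2$.\\
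(ii) Let $\Lambda\ge1$, $h=\Lambda^{-1/2}$ and $\beta>2$. Let $\nu$ be the difference of a close triple, with associated value $\lambda$. If $s=\Re w\ge h$, then
\[
|\cL\nu(w)|\le\frac{C_{\alpha,\beta}|w|}{h\sqrt n}\exp\Big[\lambda\Big\{\frac\beta2(s+h)^2+\Re(1-e^{-w}-w)\Big\}\Big].
\]
(iii) If $\kappa_n$ is bounded and the $\nu_n$ are differences of close triples, then $\limsup|\cL\nu_n(\kappa_ns)|\le2e^{-1/s}$ for every $s>0$.
\end{lemma}

\begin{proof}
(i) We use the inequality of \cite{BM}. If $M$ is a right-continuous martingale on $[0,1)$ with $M_0=0$ and continuous variance $v$, and if $\phi$ is continuous, nondecreasing and positive on $(0,1)$, then $\P(|M_u|>\phi(u)\text{ for some }u)\le\int\phi^{-2}\dd v$.

Take for $M_u$ the uniform empirical process divided by $1-u$, so that $v(u)=u/(1-u)$, and take $\phi(u)=q(u)/\{\sqrt\alpha(1-u)\}$. The bound is $\alpha\int_0^1q^{-2}=\alpha/2$, and the quantile transformation gives the claim.

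(ii) The cdfs $F_0,F_1$ of the two fitting laws are at most $\Pi(y)=\P(N_\lambda\le y)$. Since $q(u)\le C_\beta u^{1/\beta}$, we have $|F_0-F_1|\le C\Pi^{1/\beta}/\sqrt n$. For $u\ge0$, Chernoff's bound gives $\Pi(y)\le\exp\{u(y-\lambda)+\lambda u^2/2\}$. Taking $u=\beta(s+h)$ if $y\le\lambda$ and $u=\beta(s-h)$ otherwise, we get
\[
\Pi(y)^{1/\beta}e^{-sy}\le\exp\{-\lambda s+\lambda\beta(s+h)^2/2-h|y-\lambda|\}.
\]
It remains to use $\sum_ye^{-h|y-\lambda|}\le4/h$ and $|1-e^{-w}|\le|w|$ in the identity
\[
\cL\nu(w)=e^{\lambda(1-e^{-w})}(1-e^{-w})\sum_y\{F_0(y)-F_1(y)\}e^{-wy}.
\]

(iii) Here $\theta_n\to0$ and $h/\theta_n=(\log n)^{-1/2}$. The function
\[
u_n(w)=(\log n)^{-1}\log\big|\tfrac12\cL\nu_n(h+\theta_nw)\big|
\]
is nonpositive on $\HH$, and subharmonic unless $\nu_n=0$. By (ii) and $1-e^{-z}-z=-z^2/2+O(z^3)$, uniformly for $|w|\le1$,
\[
u_n(w)\le\{-1+|w|^2+(\beta-2)(\Re w)^2\}/2+o(1).
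\]
Given $\rho\in(0,1)$, choose $\beta-2<1-\rho^2$. For large $n$, the function $\rho^{-2}u_n(\rho w)$ satisfies \eqref{obstacle} on $\HH$, so $u_n(w)\le\rho^2V(w/\rho)$. At $w=(\kappa_ns-h)/\theta_n\sim c_*s\log n$, this gives $\limsup|\cL\nu_n(\kappa_ns)|\le2e^{-\rho^3/s}$. We let $\rho\to1$.
\end{proof}

\begin{lemma}\label{lem:cos}
Let $\kappa>0$ and $x\ge0$.\\
(i) A measure $\nu$ on $[0,\infty)$ lies in $I_\kappa$ if and only if the function $\phi(v)=\int\cos(2\sqrt{v(b-x)})\,\dd\nu(b)$ vanishes on $[0,\kappa]$.\\
(ii) For real $z\le\pi^2/(4\kappa)$ there is a measure $W_z$ of mass $1$, carried by $\{\pi^2j^2/(4\kappa):j\in\N\}$, such that $\|W_z-\delta_0\|=|1-\cos(2\sqrt{\kappa z})|$ and $\delta_x*(\delta_z-W_z)\in I_\kappa$ whenever $x+z\ge0$.
\end{lemma}

\begin{proof}
(i) The function $\phi$ is continuous and $|\phi(v)|\le\|\nu\|e^{2\sqrt{vx}}$. A Gaussian integral gives, for $p>0$,
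\[
\int_0^\infty e^{-pv}\phi(v)\frac{\dd v}{\sqrt v}=\sqrt{\pi/p}\;e^{x/p}\,\cL\nu(1/p).
\]
The range $v>\kappa$ contributes $O(e^{-\kappa p}/p)$ as $p\to\infty$, which proves sufficiency.

Conversely, let $\nu\in I_\kappa$. The entire function $\int_0^\kappa e^{p(\kappa-v)}\phi(v)v^{-1/2}\dd v$ has exponential type, and it is bounded on the positive axis and on $\Re p\le0$. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, it is bounded, hence constant. It tends to $0$ as $p\to-\infty$, so $\phi=0$ on $[0,\kappa]$.

(ii) Let $u=2\sqrt{\kappa z}/\pi$. If $u\in\{0,1\}$, take $W_z=\delta_z$. Otherwise, use the Fourier series $\cos(u\tau)=\sum_{j\ge0}w_j\cos(j\tau)$, $|\tau|\le\pi$, where
\[
w_0=\frac{\sin\pi u}{\pi u},\qquad w_j=(-1)^j\frac{2u\sin\pi u}{\pi(u^2-j^2)}\quad(j\ge1),
\]
and put $W_z=\sum_jw_j\delta_{\pi^2j^2/(4\kappa)}$. The value $\tau=0$ gives the mass, and $\tau=\pi\sqrt{v/\kappa}$ gives the criterion in (i). Since $u$ is imaginary or lies in $(0,1)$, the numbers $w_0-1$ and $(-1)^jw_j$, $j\ge1$, all have the same sign. So $\tau=\pi$ gives the norm.
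\end{proof}

\begin{lemma}\label{lem:approx}
Let $\cT$ be either $\cL$, acting on measures on $[0,\infty)$, or $\cG$, acting on measures on $\N$. Let $\gamma_n(s)=g(a_ns)^{k_n}$, where $Lck_n/a_n\to\kappa'\in(0,\infty)$. Given $\nu\in I_{\kappa'}$ and $\eta>0$, there are a measure $\mu$ and measures $\nu_n$ of mass zero such that $\cT\nu_n=\gamma_n\cT\mu$ and $\|\nu_n-\nu\|\le\eta$ for large $n$.
\end{lemma}

\begin{proof}
Let $\Omega$ be $\HH$ or the disc $|1-s|<1$, with boundary $s=i\theta$ or $s=1-e^{i\theta}$. We use two standard facts.
\begin{itemize}
\item A locally absolutely continuous function $f$ on $\partial\Omega$ with $f,f'\in L^2$ is the Fourier transform of a measure on $\R$ (or $\mathbb Z$) of norm at most $C(\|f\|_2+\|f'\|_2)$, by Plancherel and Cauchy--Schwarz.
\item A measure on $\R$ (or $\mathbb Z$) whose transform is the boundary value of a bounded analytic function on $\Omega$ is carried by $[0,\infty)$, by the Paley--Wiener theorem.
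\end{itemize}
All the functions below commute with conjugation, so the measures obtained are real.

The function $a/(s+a)$ is the transform of an exponential (or geometric) law $E_a$. As $\nu$ has mass zero, $\|\nu*E_a\|\le\int\|\delta_b*E_a-E_a\|\,\dd|\nu|(b)\to0$ as $a\to0$. Put $\chi(s)=s^2/(s+a)^2$. For small $a$ we thus have $\chi\cT\nu=\cT\nu'$ with $\|\nu'-\nu\|\le\eta/2$.

In the variable $p=1/s$, the domain $\Omega$ is a right half-plane. There $e^{\kappa'p}\cT\nu(1/p)$ has exponential type, and it is bounded on the boundary and on the real axis. By Phragm\'en--Lindel\"of it is bounded. On $\partial\Omega$ the modulus of $e^{\kappa'/s}$ is constant, and $\chi e^{\kappa'/s}-1$ and its derivative lie in $L^2$. By the two facts, $\chi e^{\kappa'/s}\cT\nu=\cT\mu$ for a measure $\mu$.

Now $\gamma_n\cT\mu=\cT\nu'+f_n\cT\nu$, where $f_n=\chi\cdot(\gamma_ne^{\kappa'/s}-1)$. On $\overline\HH$ we have $|g|\le1$, $|g-1|\le C/|w|$ and $|g'|\le C/|w|^2$. The same bounds follow for $\gamma_n$, uniformly in $n$, so $|f_n|+|f_n'|\le C/(1+|s|)$ on $\partial\Omega$. Also $\gamma_n\to e^{-\kappa'/s}$ locally uniformly on $\mathbb C\setminus\{0\}$. By dominated convergence, $\|f_n\|_2+\|f_n'\|_2\to0$. The two facts now give $\gamma_n\cT\mu=\cT\nu_n$ with $\|\nu_n-\nu'\|\to0$. Finally $\cT\nu_n(0)=0$.
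\end{proof}

\begin{lemma}\label{lem:chi}
(i) If $\sigma$ is a measure on $\N$ with $\cG\sigma$ entire and with factorial moments $m_k$, then $\sum_y(P_\Lambda*\sigma)(y)^2/P_\Lambda(y)=\sum_km_k^2/(k!\Lambda^k)$.\\
(ii) Let $\eps'<\eps$ be fixed, $\Lambda=\Lambda_n\to\infty$ and $0\le t_n\le\sqrt\Lambda$. Suppose that $Q_{0,n},Q_{1,n}\in\Q_{\eps'}$ satisfy $\cG(Q_{0,n}-P_{t_n}*Q_{1,n})=g_n\cG\mu_n$, with $\sup_n\|\mu_n\|<\infty$. Then there are $Q_{0,n}',Q_{1,n}'\in\Q_\eps$ such that
\[
\chi^2(P_{\Lambda-t_n}*Q_{0,n}',P_\Lambda*Q_{1,n}')=o(1/n).
\]
In particular $2R_n\ge t_n$ for large $n$.
\end{lemma}

\begin{proof}
Let $f$ be a measure on $\N$. Write $z=1-s$, so that $1-|z|^2=2\Re s-|s|^2$, and let $A$ be the area measure. Polar coordinates in $z$ and the Poisson--Gamma relation give
\begin{equation}\label{area}
\frac\Lambda\pi\int_{|z|<1}|e^{\Lambda s}\cG f(s)|^2e^{-\Lambda|s|^2}\dd A=\sum_y\frac{f(y)^2}{P_\Lambda(y)}\,\P(N_\Lambda>y).
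\end{equation}

(i) The same computation over the whole plane gives \eqref{area} without the factor $\P(N_\Lambda>y)$. For $f=P_\Lambda*\sigma$ we have $e^{\Lambda s}\cG f(s)=\sum_km_k(-s)^k/k!$, and polar coordinates in $s$ give the result.

(ii) We omit the index $n$ from $t$, $\mu$ and $Q_i$. Define $f$ by $\cG f(s)=e^{-(\Lambda-t)s}g_n(s)$, so that $P_{\Lambda-t}*Q_0-P_\Lambda*Q_1=f*\mu$. Put
\[
E(s)=|e^{ts}|^2\,|g(s/\theta_n)|^{2k_n-2}\,e^{-\Lambda|s|^2}.
\]
By Lemma~\ref{lem:c}(ii), there is $\eta>0$, depending only on $\xi$, such that for $s\in\overline\HH$,
\[
E(s)\le e^{2\sqrt\Lambda|s|}\min\{n^{-1-\xi},e^{-\Lambda|s|^2}\}\le Cn^{-1-\xi/2}e^{-\eta\Lambda|s|^2}.
\]
Let $y_0=\lfloor\Lambda\rfloor$. For large $n$ we have $\P(N_\Lambda\ge y_0)\ge1/3$, so \eqref{area} gives
\begin{equation}\label{left}
\sum_{y<y_0}f(y)^2/P_\Lambda(y)\le Cn^{-1-\xi/2}.
\end{equation}

Next let $s=1-e^{i\theta}$, $|\theta|\le\pi$, and $\phi(\theta)=e^{-iy_0\theta}\cG f(s)$. Here $2\Re s=|s|^2$ and $|s|\ge2|\theta|/\pi$. As $g'$ is bounded on $\overline\HH$ and $k_n/\theta_n\le C\sqrt{\Lambda\log n}$, we have
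\[
|\phi|^2\le E(s),\qquad|\phi'|^2\le C\Lambda(\Lambda|s|^2+\log n)E(s).
\]
Parseval's identity then yields
\begin{equation}\label{right}
\sqrt\Lambda\sum_y\Big\{1+\frac{(y-y_0)^2}\Lambda\Big\}f(y)^2\le Cn^{-1-\xi/2}\log n .
\end{equation}

Let $S$ be the equal mixture of $\delta_0$ and the law on $\N$ proportional to $(1+b^2/\Lambda)^{-1}$, and let $r=P_\Lambda*S$. Then $r\ge P_\Lambda/2$. Moreover $\P(y_0-\sqrt\Lambda\le N_\Lambda\le y_0)$ is bounded away from $0$, so
\[
1/r(y)\le C\sqrt\Lambda\,\{1+(y-y_0)^2/\Lambda\},\qquad y\ge y_0 .
\]
By \eqref{left} and \eqref{right}, $\sum_yf(y)^2/r(y)=o(1/n)$.

We may assume $\mu\ne0$. Put $M=S*|\mu|/\|\mu\|$ and $\zeta=\eps-\eps'$. The laws
\[
Q_0'=(1-\zeta)Q_0+\zeta P_t*M,\qquad Q_1'=(1-\zeta)Q_1+\zeta M
\]
belong to $\Q_\eps$. The two corresponding laws of $Y_1$ differ by $(1-\zeta)f*\mu$, and $P_\Lambda*Q_1'\ge\zeta\,r*|\mu|/\|\mu\|$. By the Cauchy--Schwarz inequality, $(f*\mu)^2\le\{(f^2/r)*|\mu|\}\,(r*|\mu|)$. The divergence is therefore at most $\zeta^{-1}\|\mu\|^2\sum_yf(y)^2/r(y)=o(1/n)$, and \eqref{lecam} applies.
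\end{proof}

\end{document}
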